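# Cost Is Log-Likelihood: A Short Proof of the Execution Budget for Changes to AI Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a change to a deployed AI agent can require rerunning logged episodes from imperfectly restored states. Zhao et al. (2026) determine how much restoration error such a certificate tolerates, what it must cost, and which test approaches that cost. We give a shorter, self-contained proof of their theorem. It rests on one identity: *against a suitable boundary world, every procedure's expected log-likelihood ratio is the same multiple of its expected cost*. The lower and upper bounds are then two estimates of one quantity. A single argument covers one stratum, many strata, and live testing, with no bandit lower-bound lemma or exponential tail bound. The cost bounds are unchanged, and the allowance for a finite log falls by more than half.

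## 1 Introduction

An organization that tightens the gate on an AI agent must show that the changed agent's harm stays below a target. Its logs settle some episodes. The others must be rerun from saved states, which costs agent calls and reproduces live behavior only approximately.

Zhao et al. (2026) prove three results about this problem: a logging criterion, an execution budget, and a least set of snapshots. The first and third have short proofs from the definitions. The execution budget (their Propositions F.8.1, F.8.2, F.9.1, F.9.2 and Corollary F.8.3) carries the analytic work, and we take it as their main theorem.

**Current Gaps.** The only proof we know is the original. It treats one stratum, live testing, and several strata in turn, with different tools for the different claims (Table 1). For its lower bounds it cites a lemma of Kaufmann et al. (2016).

This paper contributes:

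- **A Shorter Proof (Section 3, Appendix A):** We derive both cost bounds from one identity and cite no result on sequential testing.
- **A Smaller Pool Allowance (Section 3.3):** Our bound on running out of logged episodes drops a factor of two and an exponential term.
- **Full Coverage (Appendices B and C):** We recover every secondary claim of the five original statements. For completeness we also prove the logging and snapshot results, for which we claim no simplification.

| Step | Zhao et al. (2026) | This paper |
|---|---|---|
| Threshold | Perturbed worlds and a coupling | One use of Fatou's lemma, shared with the lower bound |
| Lower bound | Cited bandit lemma, joint convexity, a limit, and truncation for live tests | Cost identity and $\log x\le x-1$ |
| Test's cost | Geometric tail and Wald's identity | The same cost identity |
| Allocation | Reduction to a box, then tangent lines | $\log x\le x-1$ again |
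| Finite pools | Markov's and Hoeffding's inequalities | Markov's inequality |

*Table 1: What each step uses in the two proofs.*

## 2 Problem Formulation

The model and the test are those of Zhao et al. (2026, Appendices F.8 and F.9).

### 2.1 Episodes and Worlds

A log holds $n$ independent episodes. Each is resolved and harmful with probability $q_0$, unresolved in stratum $s\in\{1,\dots,S\}$ with probability $w_s>0$, and otherwise resolved and harmless. Put $m=\sum_sw_s$. The *pool* of stratum $s$ thus has $N_s\sim\mathrm{Bin}(n,w_s)$ episodes. Executing one costs $c_s>0$ and returns a record that includes a harm bit. Given the log, executions of distinct episodes are independent.

A *world* gives each stratum a live harm rate $v_s$ and a restored rate $r_s$ in $[0,1]$, with $|v_s-r_s|\le\gamma_s$. Executed bits in stratum $s$ are Bernoulli$(r_s)$. The world also specifies the law of each record given its bit. All such choices are allowed, and the log has the same law under all of them.

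A world is *unsafe* if $q_0+\sum_sw_sv_s>q^\star$. The *reference world* has $v=r=p\in(0,1)^S$ and harm $q=q_0+\sum_sw_sp_s$. Assume $q<q^\star<q_0+m$, and put $\zeta=q^\star-q$.

### 2.2 Procedures and Live Tests

A *procedure* sees the log, executes unused episodes adaptively and possibly at random, and then certifies or declines. With $K_s$ executions in stratum $s$, its cost is $C=\sum_sc_sK_s$. Its *size* is the supremum of its certification probability over unsafe worlds. Its *power* is that probability in the reference world, whose expectation we write $\mathbb E_p$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. *Valid* means size at most $\alpha$, and *powerful* means power at least $1-\beta$.

We also allow unlimited pools, where a run that never stops does not certify. A *live test*, at cost $c_L$ per episode, is then the special case
$$S=1,\qquad q_0=0,\qquad w_1=1,\qquad\gamma_1=0,\qquad p_1=q,\qquad c_1=c_L .$$

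### 2.3 The Boundary Point and the Test

The largest live harm compatible with restored rates $r$ is
$$F(r)=q_0+\sum_sw_s\min\{1,r_s+\gamma_s\}.$$
This function is continuous and concave, and $F(\mathbf 1)=q_0+m>q^\star$. Every unsafe world has its restored rates in $\mathcal A=\{r\in[0,1]^S:F(r)\ge q^\star\}$.

Let $\mathrm{kl}$ be Bernoulli relative entropy. For $t\ge0$, define $z_s(t)\in[p_s,1)$ by $\mathrm{kl}(p_s,z_s(t))=c_st$. Each $z_s(t)$ increases strictly and continuously from $p_s$ toward $1$. Hence $F(z(t))$ moves continuously from $F(p)$ toward $q_0+m$, and increases strictly while below that value.

So if $F(p)<q^\star$, there is exactly one $t_*>0$ for which $z=z(t_*)$ satisfies
$$F(z)=q^\star,\qquad \mathrm{kl}(p_s,z_s)=c_st_*\quad\text{for every }s.\tag{1}$$
The set $J_*=\{s:z_s+\gamma_s<1\}$ is nonempty, because $F(z)<q_0+m$.

The likelihood ratio of $p_s$ against $z_s$ takes the values $\ell_s(1)=p_s/z_s<1$ and $\ell_s(0)=(1-p_s)/(1-z_s)>1$. Equivalently,
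$$\ell_s(y)=1-g_s(y-z_s),\qquad g_s=\frac{z_s-p_s}{z_s(1-z_s)}>0 .$$
Put $a_s=\eta w_s/g_s$ on $J_*$ and $a_s=0$ elsewhere, with $\eta>0$ chosen so that $\sum_sa_s=1$.

**The test.** Fix $\beta'\in(0,1)$ and start a running product at $1$. Repeatedly draw a stratum $s$ from $a$, independently of the past, execute an unused episode there, and multiply by $\ell_s$ of its bit. Certify once the product is at least $1/\alpha$. Decline once it is at most $\beta'$, or when the drawn pool is empty.

Write
$$A=\log\frac1\alpha,\quad \bar u=\max_{s\in J_*}\log\ell_s(0),\quad \bar c=\sum_sa_sc_s,\quad \bar K=\frac{A+\bar u}{t_*\bar c},\quad \rho_n=\frac{\bar K}{n+1}\sum_s\frac{a_s}{w_s}.$$

## 3 The Execution Budget

**Execution budget, informal.** If restoration error can hide the gap to the target, reruns cannot certify the change. Otherwise the least expected cost is about $\log(1/\alpha)/t_*$, and the test approaches it.

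**Theorem 3.1 (Execution budget; Zhao et al., 2026, with a smaller pool term).**

(i) *Threshold.* If $F(p)\ge q^\star$, no procedure has power above its size.

In the remaining parts, let $F(p)<q^\star$.

(ii) *Necessity.* A valid and powerful procedure has $\mathbb E_pC\ge\mathrm{kl}(1-\beta,\alpha)/t_*$.

(iii) *Achievability.* For any log, any record laws, and any restored rates in $\mathcal A$, the test certifies with probability at most $\alpha$. In the reference world it makes at most $\bar K$ executions in expectation, and $\mathbb E_pC\le(A+\bar u)/t_*$. Its power is at least $1-\beta'$ with unlimited pools, and at least $1-\beta'-\rho_n$ with a log of $n$ episodes.

(iv) *Allocation.* For a probability vector $\lambda$, let $D(\lambda,r)=\sum_s\lambda_s\mathrm{kl}(p_s,r_s)/c_s$, with $0\cdot\infty=0$. Put $\lambda_s^*=a_sc_s/\bar c$. Then $D(\lambda,z)=t_*\le D(\lambda^*,r)$ for all $\lambda$ and all $r\in\mathcal A$. Consequently
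$$t_*=\max_\lambda\inf_{r\in\mathcal A}D(\lambda,r)=\min_{r\in\mathcal A}\max_s\frac{\mathrm{kl}(p_s,r_s)}{c_s}.$$

Appendix A gives the proof. The next three subsections explain its steps.

### 3.1 Restoration Error: When Is Certification Impossible?

The probability of each finite sequence of observed bits is a polynomial in the restored rates. A bound on certification therefore passes from unsafe worlds to their limits. Applied at $p$, this is part (i). Applied at $z$, it lets the lower bound work at the boundary itself.

### 3.2 Execution Cost: What Does a Rerun Buy?

By (1), a unit of cost buys the same expected evidence against $z$ in every stratum. For every procedure of finite expected cost, the final likelihood ratio $L$ of $p$ against $z$ thus satisfies
$$\boxed{\ \mathbb E_p\log L=t_*\,\mathbb E_pC.\ }\tag{2}$$
Validity and power force the left side up to $\mathrm{kl}(1-\beta,\alpha)$. The test never lets $\log L$ exceed $A+\bar u$. These are the two cost bounds.

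### 3.3 Finite Logs: Do the Pools Run Out?

The number of episodes the test would like from a pool is independent of that pool's size, so Markov's inequality applies directly to their ratio. This gives $\rho_n$. The original allowance is
$$\chi_n=\sum_{s\in J_*}\Bigl\{\frac{2a_s\bar K}{w_sn}+e^{-w_s^2n/2}\Bigr\}>2\rho_n .$$

**For the deployer.** With one stratum and $\beta'=\beta/2$, a log with $n+1\ge2\bar K/(\beta m)$ suffices for power $1-\beta$.

## 4 Related Work

**Sequential Tests.** The likelihood-ratio test and the form of its sample-size bounds are due to Wald (1945). Randomized choice of experiments goes back to Chernoff (1959). Identity (2) is an instance of Wald's identity (Wald, 1944), and our size argument is the usual proof of Ville's inequality (Ville, 1939). We prove the cases we need. Garivier et al. (2019) shortened the lemma of Kaufmann et al. (2016) using the chain rule and data processing, and our lower bound follows the same outline. Juneja and Krishnasamy (2019) showed that the hardest point of a half-space equalizes the divergences.

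**Testing by Betting.** Linear factors such as $\ell_s$ are standard bets on a mean (Waudby-Smith and Ramdas, 2024). Lemma A.2 is Gibbs' inequality. It is the easy half of the duality between bets and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025), and our proof of part (iv) borrows that viewpoint. The binomial moment in the pool bound is classical (Chao and Strawderman, 1972).

**What Is New.** The theorem, the test, the curve $z(t)$, and the one-draw inequality (4) belong to Zhao et al. (2026). Our contribution is the shorter route and the smaller pool term. They clip the design point in strata whose live harm can reach one. We leave it unclipped, so that (2) is exact for every procedure. One semicontinuity step then replaces all their perturbation arguments, and the inequality that proves validity also proves the allocation optimal.

## 5 Conclusion and Future Directions

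At the point $z$, expected cost and expected evidence are proportional, and the execution budget follows by bounding the evidence from both sides. It would be useful to have an equally short analysis of a test that learns $p$ as it runs.

## Limitations

We keep the original assumptions: binary harm, independent episodes, known masses $q_0$ and $w_s$, and power measured at exact restoration. We do not revisit the original remarks on estimated masses and earlier snapshots.

## Guide to the Appendix

Appendix A is the complete proof of Theorem 3.1. Appendix B derives the comparison with live testing and the secondary claims. Appendix C treats logging and snapshots.

## A Proof of the Execution Budget

### A.1 Transcripts and Two Lemmas

**Setting.** Fix a procedure. For $r\in(0,1)^S$, let $P_r$ be its law in the world with restored rates $r$, live rates $\min\{1,r_s+\gamma_s\}$, and the reference world's record laws. This world has harm $F(r)$. Observations do not depend on the live rates, so $P_p$ is also the law in the reference world.

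A *transcript* $x$ lists the strata and bits $(s_1,y_1),\dots,(s_k,y_k)$ of a finished run, followed by its verdict. There are countably many. Let $E$ be the set of those that certify.

Draw in advance the log, the procedure's randomness, and two candidate records for each unresolved episode, one for each value of its bit. The law of these draws does not involve $r$. Given them, the procedure is a deterministic decision tree that tosses coins with biases $r_s$. If $\pi(x)$ is the probability that $x$ is a branch of this tree, then
$$P_r(x)=\pi(x)\prod_{i\le k}r_{s_i}^{y_i}(1-r_{s_i})^{1-y_i}.\tag{3}$$

**Lemma A.1 (Boundary).** If $r\in\mathcal A\cap(0,1)^S$, then $P_r(E)$ is at most the size.

*Proof.* For $0<\varepsilon<1$, let $r^\varepsilon=(1-\varepsilon)r+\varepsilon\mathbf 1$. Concavity gives $F(r^\varepsilon)>q^\star$, so $P_{r^\varepsilon}(E)$ is at most the size. By (3) and Fatou's lemma for sums, $P_r(E)\le\liminf_{\varepsilon\downarrow0}P_{r^\varepsilon}(E)$. ∎

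**Lemma A.2 (Gibbs).** On a countable set, let $P$ be a probability, and let $Q\ge0$ be positive wherever $P$ is. If $V>0$ and $\sum_xQ(x)V(x)\le1$, then $\mathbb E_P\log V\le\mathbb E_P\log(P/Q)$, provided both logarithms are integrable.

*Proof.* Since $\log x\le x-1$, we have $\mathbb E_P\log(VQ/P)\le\sum_xQ(x)V(x)-1\le0$. ∎

### A.2 Proof of Theorem 3.1

**Proof of Part (i).** Take $r=p$ in Lemma A.1.

**Proof of Identity (2).** Suppose $\mathbb E_pC<\infty$. By (3),
$$L=\frac{P_p(x)}{P_z(x)}=\prod_i\ell_{s_i}(y_i).$$
Whether execution $i$ occurs, and in which stratum, is decided before its bit is seen. Given that it occurs in stratum $s$, it adds $\mathrm{kl}(p_s,z_s)=t_*c_s$ to $\log L$ in expectation, and it adds $c_s$ to $C$. Now sum over $i$. The sum and expectation may be exchanged, because the terms are bounded and the expected number of executions is finite.

**Proof of Part (ii).** We may assume $\mathbb E_pC<\infty$. Put
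$$V=\frac{1-\beta}{\alpha}>1\ \text{ on }E,\qquad V=\frac{\beta}{1-\alpha}<1\ \text{ off }E.$$
Lemma A.1 gives $P_z(E)\le\alpha$, so $\sum_xP_z(x)V(x)\le(1-\beta)+\beta=1$. Using $P_p(E)\ge1-\beta$, then Lemma A.2, then (2),
$$\mathrm{kl}(1-\beta,\alpha)\le\mathbb E_p\log V\le\mathbb E_p\log L=t_*\mathbb E_pC .$$

**Proof of Part (iii).** Let $r\in\mathcal A$. In $F(r)$, bound each minimum by $r_s+\gamma_s$ on $J_*$ and by $1$ elsewhere. These bounds are equalities at $z$, so $0\le F(r)-F(z)\le\sum_{s\in J_*}w_s(r_s-z_s)$. The mean factor of one draw is therefore
$$\sum_sa_s\{1-g_s(r_s-z_s)\}=1-\eta\sum_{s\in J_*}w_s(r_s-z_s)\le1.\tag{4}$$

Extend each pool by fictitious independent bits of the same rate. The pairs (stratum, bit) are then i.i.d. and independent of the log. Let $\tau$ be the stopping time of this unlimited test and $L_k$ its product after $k$ draws. The actual test is the unlimited one, cut short if a pool runs out, so it certifies no more often and executes no more episodes. Below, $C$ and $K_s$ refer to the unlimited test.

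*Size.* By (4), the mean of $L_{\tau\wedge k}$ is nonincreasing in $k$, and hence at most $1$. By Markov's inequality, certification within $k$ draws has probability at most $\alpha$. Let $k\to\infty$.

*Cost.* Before each draw the product is below $1/\alpha$, so $\log L_{\tau\wedge k}\le A+\bar u$. Apply (2) to the test capped at $k$ draws and let $k\to\infty$. This gives $t_*\mathbb E_pC\le A+\bar u$. Each draw falls in stratum $s$ with probability $a_s$, so $\mathbb E_pK_s=a_s\mathbb E_p\tau$ and $\mathbb E_p\tau=\mathbb E_pC/\bar c\le\bar K$.

*Power.* In particular, $\tau$ is finite almost surely under $P_p$. Each declining transcript has $P_p(x)\le\beta'P_z(x)$. Summing, the unlimited test declines with probability at most $\beta'$.

*Pools.* Pool $s$ runs out only if $K_s\ge N_s+1$. Since $K_s$ is independent of $N_s$,
$$P_p(K_s\ge N_s+1)\le\mathbb E_pK_s\cdot\mathbb E\frac1{N_s+1}\le\frac{a_s\bar K}{(n+1)w_s}.$$
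The last step uses $\binom nj\frac1{j+1}=\binom{n+1}{j+1}\frac1{n+1}$ and the binomial theorem. The sum of these bounds over $s$ is $\rho_n$.

**Proof of Part (iv).** By (1), $z\in\mathcal A$ and $D(\lambda,z)=t_*$ for every $\lambda$. Let $r\in\mathcal A$. If $r_s\in\{0,1\}$ for some $s\in J_*$, then $D(\lambda^*,r)=\infty$. Otherwise apply Lemma A.2 to a single draw $(s,y)$, with $P$ and $Q$ its laws under $p$ and $r$, and $V=\ell_s(y)$. The hypothesis is (4), and the conclusion is
$$\bar c\,t_*\le\sum_sa_s\mathrm{kl}(p_s,r_s)=\bar c\,D(\lambda^*,r).$$
Both formulas for $t_*$ follow, since $\max_\lambda D(\lambda,r)=\max_s\mathrm{kl}(p_s,r_s)/c_s$. ∎

## B Live Testing and the Secondary Claims

Numbers beginning with F refer to Zhao et al. (2026).

### B.1 One Stratum and Live Tests (F.8.1, F.8.2)

Let $S=1$. Since $(q^\star-q_0)/m<1$, the condition $F(p)\ge q^\star$ is equivalent to $m\gamma\ge\zeta$. When it fails,
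$$z=p+\frac{\zeta-m\gamma}{m},\qquad t_*=\frac{\mathrm{kl}(p,z)}{c_1},$$
so the lower bound diverges as $m\gamma\uparrow\zeta$. For live tests, $z=q^\star$, and $t_*$ and $\bar u$ become
$$t_L=\frac{\mathrm{kl}(q,q^\star)}{c_L},\qquad u_L=\log\frac{1-q}{1-q^\star}.$$
The quadratic forms of both lower bounds follow from $\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$, which is $\log x\le x-1$ applied to each term.

The size proof uses (4) one draw at a time. It therefore also covers independent live episodes with unequal harm probabilities, each at least $q^\star$.

Finally, take $S=1$ and any two stopping thresholds. Write the bits as $\mathbf 1\{U_i<r\}$ with independent uniform $U_i$. Lowering $r$ can only raise the partial products, so it preserves certification. The certification probability is thus nonincreasing in $r$. Unsafe worlds have $r>z$, so by Lemma A.1 the size equals $P_z(E)$.

### B.2 The Cost Ratio (F.8.3, F.9.2(iii))

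**Corollary B.1.** Let $F(p)<q^\star$ and $\rho_n<\beta$, and put $d=\mathrm{kl}(1-\beta,\alpha)$. Let $C_{\rm ex}$ and $C_{\rm lv}$ be the infima of expected cost over valid and powerful procedures and live tests, respectively. Then
$$d\le t_*C_{\rm ex}\le A+\bar u,\qquad d\le t_LC_{\rm lv}\le A+u_L,\qquad 0\le A-d\le\beta\Bigl(A+\log\frac1\beta+1\Bigr).$$
Hence
$$\frac{d}{A+u_L}\cdot\frac{t_L}{t_*}\le\frac{C_{\rm ex}}{C_{\rm lv}}\le\frac{A+\bar u}{d}\cdot\frac{t_L}{t_*}.$$
The ratio tends to $t_L/t_*$ as $\alpha,\beta\downarrow0$ with $\rho_n<\beta$. This limit is below one exactly when $F(z(t_L))<q^\star$.

*Proof.* Apply Theorem 3.1 with $\beta'=\beta-\rho_n$ for executions and $\beta'=\beta$ for live tests. We have $d\le A$ because $\beta<1-\alpha$. Also
$$A-d=\beta A+\beta\log\frac{1-\alpha}{\beta}+(1-\beta)\log\frac1{1-\beta},$$
and the last term is at most $\beta$. This gives the gap bound, and so $d/A\to1$. The final claim follows from the monotonicity in Section 2.3. ∎

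### B.3 The Original Design Point (F.9.1(i) to (iii), F.9.2(i))

Zhao et al. use $\xi=\sum_sw_s\min\{\gamma_s,1-p_s\}=F(p)-q$ and $\zeta'=q^\star-F(p)$. Their threshold $\xi\ge\zeta$ is our $F(p)\ge q^\star$. Their root equation is $F(z(t))-F(p)=\zeta'$, so $t_*$ is the same.

Their design point $\bar p$ equals $z_s$ on $J_*$ and $\max\{p_s,1-\gamma_s\}$ elsewhere, so the test is also the same. Since $p\le\bar p\le z$ and $F(\bar p)=q^\star$, we have $D(\lambda,\bar p)\le t_*=D(\lambda^*,\bar p)$. Thus $(\lambda^*,\bar p)$ is a saddle point too. Their supporting half-space is the inequality just before (4).

The size proof never uses that $p$ is the true rate. It therefore holds for a test built from any $\tilde p\in(0,1)^S$ with $F(\tilde p)<q^\star$.

Since $\rho_n\to0$, a valid and powerful test exists for large $n$ whenever $F(p)<q^\star$. This can happen even when $\sum_sw_s\gamma_s>\zeta$. In their example, $q_0=0$, $w=(\frac12,\frac12)$, $p=(0.95,0.05)$, $\gamma=(0.2,0)$, and $q^\star=0.58$. Here $\sum_sw_s\gamma_s=0.10>0.08=\zeta$, but $F(p)=0.525$.

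### B.4 Small Gaps and Merged Strata (F.9.1(iv), (v))

**Small gaps.** Suppose every $p_s+\gamma_s<1$, and let $\zeta'\downarrow0$. Then $t_*\to0$, and eventually $J_*$ contains every stratum. Expanding (1) gives
$$z_s-p_s=\sqrt{2p_s(1-p_s)c_st_*}\,\{1+O(\sqrt{t_*})\}.$$
Substituting into $\sum_sw_s(z_s-p_s)=\zeta'$ yields
$$\frac1{t_*}=\frac{2}{\zeta'^2}\Bigl(\sum_sw_s\sqrt{p_s(1-p_s)c_s}\Bigr)^2\{1+O(\zeta')\}.$$
Substituting into $a_s\propto w_s/g_s$ gives limiting shares proportional to $w_s\sqrt{p_s(1-p_s)/c_s}$, the allocation of Neyman (1934).

**Merging.** Set $t_*=0$ and $z=p$ when $F(p)\ge q^\star$. Merge some strata into one with their total mass, the mass-weighted means $p'$ and $\gamma'$, and a cost $c'$ at least their mass-weighted mean cost. Average their $z_s$ in the same way to get $z'$, and keep the other coordinates.

By concavity of $\min\{1,\cdot\}$, the new vector lies in the merged set $\mathcal A$. Relative entropy is jointly convex (Cover and Thomas, 2006, Theorem 2.7.2), so $\mathrm{kl}(p',z')\le c't_*$. The merged value of $t_*$ is either zero or given by the min-max formula of Theorem 3.1(iv). In both cases it is at most $t_*$.

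Merging all strata at their mean cost and using Appendix B.1 gives the pooled bound
$$\frac1{t_*}\le\frac{c'}{\mathrm{kl}\bigl(p',\,p'+(\zeta-m\gamma')/m\bigr)}\qquad\text{when }m\gamma'<\zeta .$$

## C Logging and Snapshots

These are Propositions 3.1 and F.10.1 of Zhao et al. (2026). The arguments are theirs in substance.

### C.1 What a Log Must Keep

**Setting.** Let $\Omega^0$ be the finite set of baseline paths. Let $g$ be a logging map that determines the record event, $R=g^{-1}(Y)$. A path's *contribution* is the point mass at its loss if the change agrees with it, the declared loss law if the change stops it, and zero otherwise. Let $G(\omega)$ be this contribution paired with its missing mass.

**Proposition C.1.** There is a map $\Psi$ with $\mathbb E_P[G\mid R]=\Psi(g_\#P)$ for all laws $P$ on $\Omega^0$ with $P(R)>0$ if and only if $G$ is constant on each fibre of $g$ in $\Omega^0\cap R$.

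*Proof.* Given $\Psi$, taking $P=\delta_\omega$ shows $G(\omega)=\Psi(\delta_{g(\omega)})$ on $\Omega^0\cap R$. Conversely, if $G=f\circ g$ there, take $\Psi(\mu)=\mathbb E_\mu[f\mid Y]$. ∎

### C.2 Which States to Save

**Setting.** Episodes are root-to-leaf paths of a finite tree, and the query $X$ is a function of the leaf. At a decision node, the installed rule chooses the child. At every other node, a model supplies a law on the children. These laws are free, except that a first refusal at the last step stops the episode and must give the declared stop value.

The baseline never refuses. From a fixed step on, gate $\theta$ refuses at each decision node $h$ whose score $\sigma(h)$ exceeds $\theta$. All laws are conditioned on a record event fixed before that step. Let $\bar\sigma(h)$ be the largest earlier score since that step, or $-\infty$ if there is none.

Let $\mathcal H$ contain the decision nodes of baseline probability $\mu_h>0$, from that step up to but excluding the last. Let $D_\theta\subseteq\mathcal H$ contain those where gate $\theta$ first refuses. For $h\in D_\theta$, let $\mathcal X_h^\theta$ be the set of values of $X$ on paths through $h$ that obey the gate. A snapshot at $h$ reveals the law of $X$ given $h$ under each gate with $h\in D_\theta$.

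**Proposition C.2.** We have $D_\theta=\{h\in\mathcal H:\bar\sigma(h)\le\theta<\sigma(h)\}$. Given the baseline law and snapshots $\mathcal S$, the compatible laws of $X$ under gate $\theta$ are exactly
$$\nu_\theta+\sum_{h\in D_\theta}\mu_hQ_h .$$
Here $\nu_\theta$ is the known contribution of agreeing and stopped paths. The law $Q_h$ is the revealed one for $h\in\mathcal S$, and is any law on $\mathcal X_h^\theta$ otherwise.

*Proof.* The first claim restates the definition of a first refusal. Path probabilities are products, and the gate shares the baseline's factors until it first refuses. Splitting there shows that every compatible law has the displayed form.

Conversely, every node of positive baseline probability is reached without a refusal. The subtrees below refusals at distinct such nodes are therefore disjoint, and the baseline enters none of them. For each unsaved $h\in D_\theta$, choose a random gate-obeying leaf below $h$ with $X\sim Q_h$. Install its stepwise conditional laws below the refusal. This realizes all the chosen $Q_h$ and changes no baseline probability, stop value, or snapshot. ∎

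Call $h\in D_\theta$ *open* if $|\mathcal X_h^\theta|\ge2$. By the proposition, gate $\theta$ is identified exactly when all its open nodes are saved. For binary $X$, the identified interval has width equal to the mass of the unsaved open nodes. The least snapshot set for a family of gates is therefore the union of their open nodes.

For scores in $[0,1]$ and the family $[\theta_{\min},1)$, this union consists of the nodes with $\sigma(h)>\max\{\theta_{\min},\bar\sigma(h)\}$ that are open for some gate. For a finite family, a node is a first refusal exactly when some threshold lies in $[\bar\sigma(h),\sigma(h))$, and each episode has at most one such node per threshold.
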